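# The Value Function Polytope by Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Dadashi et al. (2019) that the value functions of a finite discounted Markov decision process form a finite union of convex polytopes, also when the policy is held fixed on some states. The proof rests on one observation: multiplying the Bellman residuals by positive factors is compensated by dividing the action probabilities by the same factors. From there, one paragraph exhibits the polytopes as convex hulls of finitely many value functions. The only outside fact we use is the Bellman equation.

## 1. Introduction

The value function depends nonlinearly on the policy. Dadashi et al. (2019) discovered that the set of all value functions is nevertheless a polytope, in general a non-convex one. Their argument passes through a line theorem, the inverse function theorem, and a recursive criterion for polyhedra. The simplest later proof we know of is that of Wang et al. (2022). It uses four lemmas to describe the set by half-spaces, after which the Minkowski–Weyl theorem is needed to obtain convex hulls.

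In this paper we show that both the description and the Minkowski–Weyl theorem can be dispensed with. We never determine which vectors are value functions. We only turn one value function into another, guided by the signs of the Bellman residuals. There are two steps.

**Reweighting lemma.** A vector whose residuals have the same signs as those of a value function, some possibly replaced by zero, is itself a value function.

**Convex hulls of representatives.** Choose one value function for each sign pattern that occurs. The space of value functions is then a union of convex hulls of subsets of this finite set.

Section 4 compares the argument with earlier proofs and credits its classical ingredients.

## 2. Preliminaries

Let $\mathcal M=\langle\mathcal S,\mathcal A,r,P,\gamma\rangle$ be a Markov decision process (MDP) with finite nonempty state and action sets and with $\gamma\in[0,1)$. A policy $\pi$ assigns a distribution $\pi(\cdot\mid s)$ on $\mathcal A$ to each state $s$. Averaging $r$ and $P$ under $\pi$ gives a reward vector $r_\pi$ and a stochastic matrix $P^\pi$. The value function
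$$f_v(\pi)=V^\pi=(I-\gamma P^\pi)^{-1}r_\pi$$
is the unique solution of the Bellman equation $V=r_\pi+\gamma P^\pi V$ (Bellman, 1957).

We write $\mathcal V\subset\mathbb R^{\mathcal S}$ for the set of all value functions. This set is bounded, since the Bellman equation gives $\|V^\pi\|_\infty\le\|r\|_\infty+\gamma\|V^\pi\|_\infty$.

The *residuals* of an arbitrary vector $V\in\mathbb R^{\mathcal S}$ are the numbers
$$\delta_V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s')-V(s).$$
Each is an affine function of $V$. In these terms the Bellman equation reads
$$V=V^\pi\quad\Longleftrightarrow\quad\sum_a\pi(a\mid s)\,\delta_V(s,a)=0\ \text{ for every }s.\tag{1}$$

### 2.1 Polytopes and Policy Agreement

We use the same notions as Dadashi et al. (2019).

**Definition 1 (Polytope).** A *convex polytope* is the convex hull $\operatorname{Conv}(X)$ of a finite set $X$. A *polytope* is a set that can be written as a union of finitely many convex polytopes.

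**Definition 2 (Policy Agreement).** $Y^\pi_{s_1,\dots,s_k}$ is the set of policies $\mu$ with $\mu(\cdot\mid s_i)=\pi(\cdot\mid s_i)$ for $i=1,\dots,k$.

The proofs of the results below are collected in the appendix.

## 3. The Space of Value Functions

### 3.1 Value Functions and Sign Patterns

The *sign pattern* of a vector $V$ records whether each residual $\delta_V(s,a)$ is negative, zero or positive. There are finitely many sign patterns.

**Definition 3 (Closed Cell).** The *closed cell* $C(V)$ is the set of $W\in\mathbb R^{\mathcal S}$ for which there are numbers $\lambda(s,a)\ge0$ with
$$\delta_W(s,a)=\lambda(s,a)\,\delta_V(s,a)\quad\text{for all }s,a.$$

Thus $C(V)$ contains every vector with the sign pattern of $V$. It is convex, because it confines each affine function $W\mapsto\delta_W(s,a)$ to one of $(-\infty,0]$, $\{0\}$ and $[0,\infty)$. Multiplying the factors shows that $W\in C(V)$ implies $C(W)\subseteq C(V)$.

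**Lemma 1 (Reweighting).** *If $V\in\mathcal V$, then $C(V)\subseteq\mathcal V$.*

The reason is that (1) involves only the products $\pi(a\mid s)\,\delta_V(s,a)$. A factor gained by a residual can be taken out of the corresponding probability.

**Example 1.** Take the MDP of Example 1 in Dadashi et al. (2019), with $\gamma=\frac12$. At its only non-terminal state, the agent either stays and earns $0$, or terminates and earns $1$. The uniform policy has value $\frac23$ there, with residuals $(-\frac13,\frac13)$. The target value $\frac12$ has residuals $(-\frac14,\frac12)$, so $\lambda=(\frac34,\frac32)$. Dividing the uniform policy by $\lambda$ and normalizing gives the policy $(\frac23,\frac13)$, whose value is indeed $\frac12$.

### 3.2 The Polytope of Value Functions

We can now state the main result, which is Theorem 3 of Dadashi et al. (2019) in full.

**Theorem 1.** *For every policy $\pi$ and all states $s_1,\dots,s_k$, the set $f_v(Y^\pi_{s_1,\dots,s_k})$ is a polytope. In particular, $\mathcal V$ is a polytope.*

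Fixing the policy on some states amounts to passing to another MDP, so the essential case is that of $\mathcal V$. Earlier proofs rely on the Minkowski–Weyl theorem, by which a bounded intersection of finitely many closed half-spaces is a convex polytope (Ziegler, 1995, Theorem 1.1). A reader who grants that theorem needs nothing beyond Lemma 1: the bounded set $\mathcal V$ is the union of the finitely many closed cells $C(V)$ with $V\in\mathcal V$.

Our proof produces the convex hulls directly. Let $E\subseteq\mathcal V$ contain one arbitrarily chosen vector for each sign pattern that occurs in $\mathcal V$. We show that
$$V\in\operatorname{Conv}\bigl(E\cap C(V)\bigr)\subseteq\mathcal V\qquad\text{for every }V\in\mathcal V.\tag{2}$$

### 3.3 Further Consequences of Lemma 1

The two statements in this section are not needed for Theorem 1. The first concerns the arrangement of the hyperplanes $\{V:\delta_V(s,a)=0\}$, whose relatively open cells are the classes of vectors with a common sign pattern.

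**Corollary 1.** *If $W$ has the sign pattern of $V^\pi$, then $W$ is the value function of a policy with the same support as $\pi$. In particular, $\mathcal V$ contains every relatively open cell that it meets.*

The second is the description of the boundary of $\mathcal V$ that Dadashi et al. (2019) obtain from the inverse function theorem.

**Corollary 2.** *Every point of $\mathcal V$ that is not interior to $\mathcal V$ is the value function of a policy that is deterministic in at least one state.*

## 4. Related Work

**The original proof.** The theorem is due to Dadashi et al. (2019), and we use none of their lemmas. The idea of treating a partially fixed policy as a new MDP appears in their discussion following the theorem.

**State-wise decomposition.** The closest work is Wang et al. (2022), with whom we share the idea of reading the Bellman equation one state at a time. Their Lemmas 3.1–3.4 express a value function as an intersection of hyperplanes, exchange the union over policies with the intersection over states, split each union of hyperplanes into two unions of half-spaces, and reduce these to deterministic actions. The distributive law then gives their Theorem 3.5, which in our notation is
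$$\mathcal V=\bigcup_{\mathbf a,\mathbf b\in\mathcal A^{\mathcal S}}\ \bigcap_{s\in\mathcal S}\bigl\{V:\delta_V(s,\mathbf a_s)\le0\le\delta_V(s,\mathbf b_s)\bigr\}.\tag{3}$$
Their steps are elementary, and the statement of Lemma 1 can be read off from (3). Our contribution is the shorter route. One cancellation takes the place of the derivation of (3), and one paragraph takes the place of the Minkowski–Weyl theorem. What we give up is the explicit membership test that (3) provides.

**Hyperplane arrangements.** Wu and De Loera (2022) related $\mathcal V$ to the arrangement of Section 3.3, building on the boundary results of Dadashi et al. They conjectured that $\mathcal V$ contains each cell it meets. With cells understood as relatively open, this is the last sentence of Corollary 1. That sentence also follows from (3), so we claim no priority for it.

**Parametric linear systems.** Solution sets that are finite unions of convex polyhedra go back to Oettli and Prager (1964). Anderson and Montúfar (2026) bring this viewpoint to the Bellman equation. They describe the value functions of partially observable processes and recover MDPs as a special case.

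**Sign arguments.** Compensating for a change of magnitudes by a positive rescaling is a standard device in the theory of sign-solvable systems (Brualdi and Shader, 1995). Following a ray until a coordinate vanishes is also classical. It underlies conformal decompositions (Rockafellar, 1969) and textbook proofs that bounded polyhedra are convex hulls. Our version, with one point chosen in each cell, is the argument behind barycentric subdivision. Finally, $\delta_V$ is the reward shaped by the potential $V$ in the sense of Ng et al. (1999).

## 5. Discussion and Concluding Remarks

The polytope theorem comes down to three facts: the residuals are affine, their signs decide whether a vector is a value function, and value functions are bounded. The nonlinearity of $f_v$ causes no difficulty because we move along straight lines in value space and let the policy follow.

Reweighting does require the freedom to adjust each state separately. Under partial observability or shared policy parameters, different states may call for incompatible factors. This is consistent with the curved boundaries found by Anderson and Montúfar (2026).

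# Appendix

## A. Proof of the Main Result

**Lemma 1 (Reweighting).** *If $V\in\mathcal V$, then $C(V)\subseteq\mathcal V$.*

*Proof.* Let $V=V^\pi$, and let $W\in C(V)$ have factors $\lambda(s,a)\ge0$. Define a policy $\pi'$ at each state $s$ as follows. If $\lambda(s,a)=0$ for some action $a$, play that action, for which $\delta_W(s,a)=0$. Otherwise set
$$\pi'(a\mid s)=\frac1{Z_s}\,\frac{\pi(a\mid s)}{\lambda(s,a)},\tag{4}$$
where $Z_s>0$ is the normalizing constant, so that
$$\sum_a\pi'(a\mid s)\,\delta_W(s,a)=\frac1{Z_s}\sum_a\pi(a\mid s)\,\delta_V(s,a)=0.$$
By (1), $W=V^{\pi'}$. ∎

**Theorem 1.** *For every policy $\pi$ and all states $s_1,\dots,s_k$, the set $f_v(Y^\pi_{s_1,\dots,s_k})$ is a polytope. In particular, $\mathcal V$ is a polytope.*

*Proof.* We begin with $\mathcal V$. The set $E$ of representatives is finite and so has finitely many subsets. It therefore suffices to prove (2). The inclusion $\operatorname{Conv}(E\cap C(V))\subseteq\mathcal V$ follows from Lemma 1 and the convexity of $C(V)$.

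We prove $V\in\operatorname{Conv}(E\cap C(V))$ by strong induction on the number of nonzero residuals of $V\in\mathcal V$. Let $U\in E$ have the sign pattern of $V$, so that $U\in E\cap C(V)$. If $U=V$ we are done. Otherwise follow the ray $V+t(V-U)$, $t\ge0$. The residuals that vanish at $V$ also vanish at $U$, hence along the whole ray. Some other residual must reach zero, since otherwise no sign would change and the ray would lie in the bounded set $C(V)\subseteq\mathcal V$. Let $t>0$ be the first time this happens, and let $W=V+t(V-U)$. Then $W\in C(V)\subseteq\mathcal V$, and $W$ has fewer nonzero residuals than $V$. By induction,
$$W\in\operatorname{Conv}(E\cap C(W))\subseteq\operatorname{Conv}(E\cap C(V)).$$
The last set also contains $U$, so it contains $V=(W+tU)/(1+t)$. Thus $\mathcal V$ is a polytope, for every MDP.

For the general statement, form an MDP $\mathcal M'$ by giving every action at each $s_i$ the reward $r_\pi(s_i)$ and the transition probabilities $P^\pi(\cdot\mid s_i)$. A policy $\mu$ in $\mathcal M'$ has the same reward vector and transition matrix as the policy in $\mathcal M$ that follows $\pi$ on $s_1,\dots,s_k$ and $\mu$ elsewhere. Hence $f_v(Y^\pi_{s_1,\dots,s_k})$ is the set of all value functions of $\mathcal M'$, which is a polytope. ∎

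## B. Proofs of the Corollaries

*Proof of Corollary 1.* Let $V=V^\pi$. Take $\lambda(s,a)=\delta_W(s,a)/\delta_V(s,a)$ where $\delta_V(s,a)\ne0$, and $\lambda(s,a)=1$ elsewhere. Since the sign patterns coincide, these factors are positive and satisfy Definition 3. The proof of Lemma 1 therefore uses (4) at every state, and (4) preserves the support. ∎

*Proof of Corollary 2.* Let $V=V^\pi$ be a point that is not interior to $\mathcal V$. If no residual of $V$ were zero, all nearby vectors would share its sign pattern and would lie in $\mathcal V$ by Lemma 1. So $\delta_V(s,a)=0$ for some $s$ and $a$. By (1), changing $\pi$ to play $a$ at $s$ leaves its value function unchanged. ∎
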